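# Multivariate Online Linear Regression with an Unknown Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate online linear regression when the summing matrix that scores the forecasts is never revealed, so that one sequence of forecasts must serve all hierarchies and all weighted aggregates. With $n$ series and $d$ parameters, the optimal regret for a known matrix is $d\log T$. We prove that for an unknown matrix it is $(d+n-1)\log T$, with exact leading constant. This rate is attained by a new algorithm, OmniVAW, which we do not claim to be efficient. Its extra regret on each matrix is a truncated log-determinant, and this is optimal for every spectrum. The best rate for forecasters that are linear in the responses, such as MultiVAW and MetaVAW, is $nd\log T$.

## 1. Introduction

A sales forecast usually has many readers. One of them groups products by category, another by supplier, and a third weights them by price. Each reader multiplies the vector of forecasts by their own *summing matrix* $S$ and judges the result.

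Hihat et al. (2024) treat a single reader whose matrix is known. Their algorithm MultiVAW, a multivariate version of the Vovk-Azoury-Warmuth (VAW) forecaster, has regret $d\log T$ against linear models with $d$ parameters. They also give a closed form for MetaVAW, a method of Brégère and Huard (2022) for series that share their features. That formula has a curious consequence: on coherent data, the bottom-level forecasts of MetaVAW do not depend on $S$. One run serves every reader.

Once the series have their own features, different readers prefer different parameters and MultiVAW does depend on $S$. We ask whether the forecaster really needs to know the summing matrix, and what it costs not to know it. For $n$ bottom-level series, the answer is as follows.

| Setting | Leading term of the optimal regret |
|---|---|
| $S$ known (earlier work) | $d\log T$ |
| $S$ unknown | $(d+n-1)\log T$ |
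| $S$ unknown, forecasts linear in the responses | $nd\log T$ |

The cost is additive, and its coefficient is $n-1$ even though the losses form a family of dimension $n(n+1)/2$.

Section 3 introduces OmniVAW and bounds its regret in terms of the singular values of $S$. Section 4 gives matching lower bounds. Section 5 applies the results to usual hierarchies and to forecast combination. The proofs are collected in the appendix.

**Notations.** We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The semi-definite order is $\preceq$. A matrix $S\neq0$ with $n$ columns has singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, and we set $\kappa_i(S)=\sigma_1^2/\sigma_i^2\in[1,\infty]$.

## 2. Problem Statement

### 2.1 Forecasting for All Summing Matrices

The responses lie in a known convex body $K\subset\mathbb R^n$ that is symmetric about the origin. At each step $t\in[T]$:

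1. The forecaster sees features $X_t\in\mathbb R^{n\times d}$.
2. It outputs bottom-level forecasts $\hat y_t\in\mathbb R^n$.
3. It sees the responses $y_t\in K$.

Forecasters are deterministic and the data are arbitrary. A summing matrix is any nonzero real matrix $S$ with $n$ columns. Its owner uses the forecasts $S\hat y_t$, which are coherent by construction, and has regret
$$R_T(S,\theta)=\sum_{t=1}^T\|S(\hat y_t-y_t)\|^2-\sum_{t=1}^T\|S(X_t\theta-y_t)\|^2$$
against $\theta\in\mathbb R^d$. The scales of the responses and of the features are
$$\bar y_S=\max_{y\in K}\|Sy\|,\qquad \bar X=\max_{t\in[T]}\,\sup_S\frac{\|SX_t\|_F}{\bar y_S}.$$
The matrix $S^\top S/\bar y_S^2$ belongs to the compact convex set
$$\mathcal Q=\{Q\succeq0:\ y^\top Qy\le1\text{ for all }y\in K\}.$$

We choose coordinates in which $I_n$ maximizes the determinant over $\mathcal Q$. This is always possible, and it already holds for the unit ball and for the cube $[-1,1]^n/\sqrt n$. Then $K$ lies in the unit ball and touches the unit sphere, and first-order optimality gives
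$$\operatorname{Tr}Q\le n\quad\text{for all }Q\in\mathcal Q.\tag{1}$$
In particular $\max_t\|X_t\|_F\le\bar X\le\sqrt n\max_t\|X_t\|_F$.

The *worst-case regret* of a forecaster is the supremum of $R_T(S,\theta)/\bar y_S^2$ over all $S$, all $\|\theta\|\le1$ and all data with $\|X_t\|_F\le1$. Its infimum over forecasters is denoted by $\mathcal R_T$.

**Example 2.1 (MultiVAW cannot serve two hierarchies).** Up to a common scaling, let $X_t=(1,1,0)^\top$ and $y_t=(1,-1,0)^\top$. Consider two trees made of the three leaves, their total, and one group, which is $\{1,3\}$ in the first tree and $\{2,3\}$ in the second. The forecast $X_t\theta$ has losses $7\theta^2\mp2\theta+3$. Their average is at least $3$, while each has minimum $3-1/7$. Any method that predicts $\hat y_t=X_t\theta_t$ therefore has regret at least $T/7$ on one of the trees.

**Remark 2.2 (Regret in the semi-definite order).** We have $R_T(S,\theta)=\operatorname{Tr}(S^\top S\,\mathbf R_T(\theta))$, where
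$$\mathbf R_T(\theta)=\sum_{t=1}^T\Big[(\hat y_t-y_t)(\hat y_t-y_t)^\top-(X_t\theta-y_t)(X_t\theta-y_t)^\top\Big].$$
When $K$ is the ball, our goal is to bound the sum of the positive eigenvalues of this matrix, whereas the usual regret is its trace. This is an online analogue of the Gauss-Markov property, by which one reconciliation is optimal for all weightings (Panagiotelis et al., 2021).

### 2.2 Existing Algorithms and Results

When $S$ is known, MultiVAW can be run on $(SX_t,Sy_t)$ with regularization $\lambda\bar y_S^2$. Corollary 3.2 of Hihat et al. (2024) then gives
$$\frac{R_T(S,\theta)}{\bar y_S^2}\le\lambda\|\theta\|^2+d\log\Big(1+\frac{T\bar X^2}{d\lambda}\Big).\tag{2}$$
The constant $d$ is optimal already for univariate responses (Vovk, 2001; Gaillard et al., 2019).

For an unknown loss, the closest work is that of Chernov and Vovk (2009). They compete with $N$ experts under $M$ mixable proper losses at once, with regret $O(\log(MN))$. Applying their method to a grid of pairs $(S^\top S,\theta)$ leads to $O((d+n^2)\log T)$. For matrices with one row it leads to $O((d+n)\log T)$, but summing that bound over the rows of $S$ can lose a factor $n$. Another option is to run MetaVAW on all $nd$ entries of $X_t$, which gives $nd\log T$ (Appendix A.5). The best order we can extract from earlier methods is thus $\min(nd,\,d+n^2)\log T$.

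Our problem is also an instance of omniprediction (Gopalan et al., 2022). For vector outcomes, Noarov et al. (2023) and Hu et al. (2026) cover broad classes of losses with regret polynomial in $T$. Liu et al. (2026) obtain regret of order $\log T\log N$ for mixable proper losses of a binary outcome. U-calibration (see Frongillo et al., 2026) considers constant competitors, against which the running mean already serves all quadratic losses.

## 3. The OmniVAW Algorithm

For each $\theta$, OmniVAW tests whether its own errors could be explained by a linear function of its disagreement with $\theta$. It then predicts so that the average of these tests cannot grow.

### 3.1 Definition of OmniVAW

Fix $\lambda>0$ and $\varepsilon\in(0,1/2]$, and set $\beta=68/\varepsilon$ and $\eta=(1-\varepsilon)/2$. For a symmetric matrix $V$, let
$$\Psi(V)=\max_{Q\in\mathcal Q,\ Q\succ0}\big\{\operatorname{Tr}(QV)+\beta\log\det Q\big\}.$$
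This function is convex, continuous and nondecreasing for $\preceq$, and $\Psi(0)=0$.

Write $r_t=y_t-\hat y_t$ for the error and $a_t=X_t\theta-\hat y_t$ for the disagreement with $\theta$. Define the following matrices, which depend on $\theta$:
$$A_t=I_n+\sum_{s\le t}a_sa_s^\top,\qquad B_t=\sum_{s\le t}r_sa_s^\top,\qquad V_t=B_tA_t^{-1}B_t^\top.$$
With $\nu_0=\mathcal N(0,I_d/\lambda)$, set
$$M_t(\theta)=\exp\big(\eta\,[\Psi(V_t)-\log\det A_t]\big),\qquad \Phi_t=\int M_t\,d\nu_0 .$$
Let $F_t(z,y)$ be the value that $\Phi_t$ would take if $\hat y_t=z$ and $y_t=y$. The algorithm predicts
$$\hat y_t\in\operatorname*{argmin}_{z\in K}\ \max_{y\in K}F_t(z,y).\tag{OmniVAW}$$

**Proposition 3.1.** *OmniVAW is well defined, and $\Phi_t\le1$ for all $t$.*

### 3.2 Implementation and Complexity

OmniVAW uses neither $T$ nor $\bar X$. Each step involves an integral over $\mathbb R^d$ and a min-max problem over $K$, and we know no polynomial-time implementation.

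There is some reason to doubt that one exists. Let $K$ be the ball and $n=d+1$, and consider quadratic equations $x^\top G_tx=b_t$ with $|b_t|\le1$ and a solution $\|x\|=1$. Give the forecaster $X_t=\binom{0}{G_t}$ and $y_t=\binom{b_t}{0}$. The pairs $(S,\theta)=((1,x^\top),x)$ and $((0,x^\top),0)$ both have zero loss, so a bound $R_T\le\rho\bar y_S^2$ implies $\sum_t(\hat y_{t,1}-b_t)^2\le6\rho$. The forecaster thus detects a planted solution after about $\rho$ equations. Hsieh and Kothari (2021) give evidence that efficient algorithms need about $d^2$ equations for suitable planted systems. We offer this as evidence only, not as a hardness theorem.

### 3.3 Regret Bounds for OmniVAW

The structure of $S$ enters through the truncated log-determinant
$$\Pi_\Gamma(S)=\sum_{i=2}^n\log\min\{\kappa_i(S),\Gamma\}\ \le\ (n-1)\log\Gamma .$$

**Theorem 3.2.** *For all data, all $T$, all $S$ and all $\theta\in\mathbb R^d$, OmniVAW satisfies*
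$$(1-\varepsilon)^3\,\frac{R_T(S,\theta)}{\bar y_S^2}\le\lambda\|\theta\|^2+d\log\Big(1+\frac{T\bar X^2}{d\lambda}\Big)+\Pi_\Gamma(S)+\frac{71n}{\varepsilon}\log\frac1\varepsilon,$$
*where $\Gamma=1+\big(d+T(1+\bar X\|\theta\|)^2\big)/n$.*

The first two terms are exactly the bound (2) for a known matrix, and the last does not depend on $T$. Neither the number of rows of $S$ nor the shape of $K$ affects the constants.

The proof builds on three existing ideas. Predicting against a test that depends on one's own forecast is defensive forecasting (Levin, 1976; Chernov et al., 2010). The recursion for $V_t$ is a matrix form of the analysis of VAW (Vovk, 2001; Azoury and Warmuth, 2001). The log-determinant is a known regularizer for online matrix problems (see Christiano, 2014).

What is new is the way they are combined. The matrix $V_T$ controls $\mathbf R_T(\theta)$ in the semi-definite order, so a regression on only $n$ features handles all the losses. The function $\Psi$ then measures $V_T$ at the right scale for every $S$ at once.

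## 4. Lower Bounds

### 4.1 Arbitrary Forecasters

The term $\Pi$ is necessary for every spectrum.

**Theorem 4.1.** *Let $T\ge3$ and $\rho\ge1$, and consider a forecaster with worst-case regret at most $\rho$. For any $1=\kappa_1\le\dots\le\kappa_n\le\infty$, there are data with $\|X_t\|_F\le1$, a competitor with $\|\theta\|\le1$ and a matrix $S$ with $\kappa_i(S)=\kappa_i$ for all $i$, such that*
$$\frac{R_T(S,\theta)}{\bar y_S^2}\ge d\log T+\Pi_T(S)-5(d+n-1)\log(14\rho\,nd\log T).$$

For fixed $n$ and $d$, the last term is $O(\log\log T)$ whenever $\rho$ is polylogarithmic in $T$. Combining Theorems 3.2 and 4.1 gives our main result.

**Corollary 4.2.** *For all $K$, $n$, $d$ and $T\ge16$,*
$$\mathcal R_T=(d+n-1)\Big(\log T+O\big(\sqrt{\log T\log\log T}+\log(nd)\big)\Big),$$
*where the implied constant is absolute.*

### 4.2 Linear Forecasters

A forecaster is *linear* if $\hat y_t=\sum_{s<t}C_{t,s}y_s$ for matrices $C_{t,s}$ that depend only on the features. MetaVAW and ridge regression are linear. So is MultiVAW, for any regularization matrices chosen without looking at the responses. By (2), this class is optimal when $S$ is known.

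**Theorem 4.3.** *For $T\ge16$, the infimum of the worst-case regret over linear forecasters is*
$$nd\,\big(\log T+O(\log(nd\log T))\big),$$
*where the implied constant is absolute.*

Linear forecasters therefore lose $(n-1)(d-1)\log T$ to first order. They attain the optimal constant only when $n=1$ or $d=1$.

## 5. Application: Hierarchies and Forecast Combination

### 5.1 Usual Hierarchies

The summing matrix of a tree or of a grouped structure contains the identity, which limits its condition number.

**Corollary 5.1.** *Let $K$ be the ball or the cube. Let $S$ be a $0/1$ matrix that contains the rows of $I_n$ and has at most $\ell$ ones per column. Then Theorem 3.2 holds with $\Pi_\Gamma(S)$ replaced by $(n-1)\log(\ell n)$.*

One run of OmniVAW thus matches the leading term of MultiVAW on all these hierarchies, up to the factor $(1-\varepsilon)^{-3}$. The same run covers the weighted aggregates.

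**Example 5.2 (Revenue and products).** Suppose a reader scores the revenue $p^\top y$ with weight $1$ and each product with weight $\gamma$, so that $S=\binom{p^\top}{\gamma I_n}$. Then
$$\Pi_\Gamma(S)=(n-1)\log\min\{1+\|p\|^2/\gamma^2,\ \Gamma\}.$$
The extra regret grows as the reader loses interest in individual products, and reaches $(n-1)\log\Gamma$ at $\gamma=0$.

### 5.2 Forecast Combination

Replace the competitors $X_t\theta$ by the forecasts of $N$ experts, which lie in $K$ and are shown at the start of each step. For a known $S$ the regret is bounded in $T$, because the square loss is mixable. This fails for an unknown $S$, even with two experts and two series.

**Corollary 5.3.** *Let $K$ be the ball and fix $n,N\ge2$. The minimax regret over all summing matrices and all experts, in units of $\bar y_S^2$, is $(n-1+o(1))\log T$.*

## 6. Conclusion

Not knowing the summing matrix raises the optimal regret of multivariate online linear regression from $d\log T$ to $(d+n-1)\log T$. The singular values of the matrix determine how much of this increase is paid. In general, reaching this rate requires forecasts that leave the image of $X_t$ and are nonlinear in the responses.

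Two questions remain open. OmniVAW needs to know $K$, whereas MultiVAW adapts to the observed responses, and we do not know whether Theorem 3.2 holds with $\max_t\|Sy_t\|$ in place of $\bar y_S$. We also do not know the best regret achievable in polynomial time.

## A. Proofs

For $n\times n$ matrices $W,Z\succ0$, applying $\log x\le x-1$ to the eigenvalues of $WZ$ gives
$$\log\det Z\le\operatorname{Tr}(WZ)-n-\log\det W.\tag{3}$$

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *Fix $\theta$, the past, $X_t$ and $\hat y_t=z$. Let $h=a_t^\top A_t^{-1}a_t\in[0,1)$. There is a vector $q$, not depending on $y_t$, such that*
$$V_t\preceq V_{t-1}+qr_t^\top+r_tq^\top-qq^\top+h\,y_ty_t^\top .$$

*Proof.* Let $p=B_{t-1}A_t^{-1}a_t$ and $q=p-hz$. The Sherman-Morrison formula reads
$$A_{t-1}^{-1}=A_t^{-1}+\frac{A_t^{-1}a_ta_t^\top A_t^{-1}}{1-h}.$$
Expanding $B_t=B_{t-1}+r_ta_t^\top$ therefore gives
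$$V_t=V_{t-1}-\frac{pp^\top}{1-h}+pr_t^\top+r_tp^\top+h\,r_tr_t^\top .$$
Substituting $r_tr_t^\top=y_ty_t^\top-zr_t^\top-r_tz^\top-zz^\top$, we get
$$V_t=V_{t-1}+qr_t^\top+r_tq^\top+h\,y_ty_t^\top-\Big[\frac{pp^\top}{1-h}+h\,zz^\top\Big].$$
The bracket equals $qq^\top+\frac h{1-h}(p+(1-h)z)(p+(1-h)z)^\top\succeq qq^\top$. ∎

**Lemma A.2.** *Let $V$ be symmetric and $q\in\mathbb R^n$. Let $y$ be a random element of $K$ and $r=y-\mathbb Ey$. Then*
$$\mathbb E\exp\big(\eta\Psi(V+qr^\top+rq^\top-qq^\top)\big)\le\exp(\eta\Psi(V)).$$

*Proof.* Let $Q\succ0$ attain the maximum in $\Psi(V)$, and set
$$\Delta=qr^\top+rq^\top-qq^\top=rr^\top-(r-q)(r-q)^\top,\qquad W=I_n-Q^{1/2}\Delta Q^{1/2}/\beta .$$
Since $\|r\|_Q^2\le4<\beta$, we have $W\succ0$.

Take a positive definite $Q'\in\mathcal Q$ and let $Z=Q^{-1/2}Q'Q^{-1/2}$. Optimality of $Q$ gives $\operatorname{Tr}((V+\beta Q^{-1})(Q'-Q))\le0$. Hence
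$$\operatorname{Tr}(Q'(V+\Delta))+\beta\log\det Q'-\Psi(V)\le\beta\big[\log\det Z-\operatorname{Tr}(WZ)+n\big].$$
By (3), it follows that $\Psi(V+\Delta)-\Psi(V)\le-\beta\log\det W$.

Let $\tau=\|q\|_Q$ and $x=2q^\top Qr-(1-4/\beta)\tau^2$. As $\Delta$ has rank at most two,
$$\det W=1-\frac{2q^\top Qr-\tau^2}{\beta}-\frac{\tau^2\|r\|_Q^2-(q^\top Qr)^2}{\beta^2}\ \ge\ 1-\frac x\beta .$$
Note that $|2q^\top Qr|\le4\tau$. If $(1-4/\beta)\tau\ge4$, then $x\le0$ for every $y$, so $\Psi(V+\Delta)\le\Psi(V)$ and we are done.

Otherwise $|x|\le8\tau$ and $x\le4/(1-4/\beta)\le\beta/2$. The inequality $-\log(1-s)\le s+s^2$, valid for $s\le1/2$, gives
$$\Psi(V+\Delta)-\Psi(V)\le x+\frac{64\tau^2}{\beta}=2q^\top Qr-(1-\varepsilon)\tau^2 .$$
Since $q^\top Qy\in[-\tau,\tau]$, Hoeffding's lemma yields $\mathbb E\,e^{2\eta q^\top Qr}\le e^{2\eta^2\tau^2}=e^{\eta(1-\varepsilon)\tau^2}$. ∎

We now prove the proposition. Let $y_t$ be a random element of $K$ with mean $z$, and let $\hat y_t=z$. By definition of $\mathcal Q$, adding $h\,y_ty_t^\top$ to a matrix increases $\Psi$ by at most $h$. Moreover,
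$$h\le-\log(1-h)=\log\det A_t-\log\det A_{t-1}.$$
The two lemmas then give $\mathbb EM_t(\theta)\le M_{t-1}(\theta)$ for every $\theta$. Integrating over $\theta$,
$$\mathbb E\,F_t(z,y_t)\le\Phi_{t-1}.\tag{4}$$

Next, the block matrix with rows $(A_t,\ B_t^\top)$ and $(B_t,\ \sum_{s\le t}r_sr_s^\top)$ is positive semi-definite. Its Schur complement gives $V_t\preceq\sum_{s\le t}r_sr_s^\top$, so $M_t\le e^{4\eta t}$. By dominated convergence $F_t$ is continuous on $K\times K$, and the min-max is attained.

Let $Y(z)$ be the set of maximizers of $F_t(z,\cdot)$. The correspondence $z\mapsto\operatorname{conv}Y(z)$ has nonempty compact convex values in $K$, and its graph is closed by continuity and Carathéodory's theorem. Kakutani's theorem provides a point $z$ that is the mean of a distribution on $Y(z)$. For this distribution, (4) reads $\max_yF_t(z,y)\le\Phi_{t-1}$. OmniVAW therefore ensures $\Phi_t\le\Phi_{t-1}$, and $\Phi_0=1$. ∎

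### A.2 Proof of Theorem 3.2

Let $\alpha=1-\varepsilon$ and $H=S^\top S/\bar y_S^2\in\mathcal Q$. We first fix an arbitrary competitor and drop the index $T$.

Expanding the definition of $\mathbf R$ gives $\mathbf R=B+B^\top-A+I_n$. Since $(B-\alpha A)A^{-1}(B-\alpha A)^\top\succeq0$,
$$V\succeq\alpha(B+B^\top)-\alpha^2A=\alpha(\mathbf R-I_n+\varepsilon A).$$
Take $Q=\alpha H+\varepsilon I_n\in\mathcal Q$ in the definition of $\Psi$. Using $V\succeq0$ and (1), we get
$$\Psi(V)\ge\alpha^2\operatorname{Tr}(H\mathbf R)-n+\alpha^2\varepsilon\operatorname{Tr}(HA)-\beta n\log(1/\varepsilon).$$
Apply (3) with $Z=A$ and $W=\alpha^2\varepsilon H+I_n/\Gamma$. The terms in $\operatorname{Tr}(HA)$ cancel, which leaves
$$\Psi(V)-\log\det A\ge\alpha^2\operatorname{Tr}(H\mathbf R)-\frac{\operatorname{Tr}A}{\Gamma}+\log\det W-\beta n\log\frac1\varepsilon.\tag{5}$$

Since $\bar y_S\le\sigma_1$, the $i$-th eigenvalue of $H$ is at least $1/\kappa_i(S)$. That of $W$ is then at least $(\varepsilon/4)/\min\{\kappa_i(S),\Gamma\}$. As $\kappa_1(S)=1$,
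$$-\log\det W\le\Pi_\Gamma(S)+n\log(4/\varepsilon).\tag{6}$$

We now average over competitors drawn from $\nu=\mathcal N(\theta,s^2I_d)$, where $s^{-2}=\lambda+T\bar X^2/d$. Set $c=s^2T\bar X^2=d-d\lambda s^2\in[0,d]$. Using $\|\hat y_t\|\le1$ for the second line, we have
$$\begin{aligned}
\mathbb E_\nu\operatorname{Tr}(H\mathbf R)&\ge R_T(S,\theta)/\bar y_S^2-c,\\
\mathbb E_\nu\operatorname{Tr}A&\le n+T(1+\bar X\|\theta\|)^2+c\le n\Gamma,\\
2\,\mathrm{KL}(\nu\|\nu_0)&=\lambda\|\theta\|^2+d\log\Big(1+\frac{T\bar X^2}{d\lambda}\Big)-c.
\end{aligned}$$
Proposition 3.1 and Jensen's inequality give $\eta\,\mathbb E_\nu[\Psi(V)-\log\det A]\le\mathrm{KL}(\nu\|\nu_0)$. We insert (5) and (6), and use $2\eta=\alpha\le1$, to obtain
$$\alpha^3\Big(\frac{R_T(S,\theta)}{\bar y_S^2}-c\Big)\le2\,\mathrm{KL}(\nu\|\nu_0)+\Pi_\Gamma(S)+n\Big(1+\log\frac4\varepsilon+\beta\log\frac1\varepsilon\Big).$$
The last parenthesis is at most $(71/\varepsilon)\log(1/\varepsilon)$ for $\varepsilon\le1/2$. Since $\alpha^3c\le c$, the theorem follows. ∎

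### A.3 Proof of Theorem 4.1

Let $v_1\in K$ be a unit vector, completed into an orthonormal basis $v_1,\dots,v_n$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and set
$$\delta=\frac1{5\rho\,nd\log T}.$$
The next lemma shows that the forecaster gains almost nothing by predicting in directions where the responses vanish.

**Lemma A.3.** *Consider a forecaster with worst-case regret at most $\rho$, and data with $\|X_t\|_F\le1$ and $y_t\in[-v_1,v_1]$. Let $u=v_1+w$, where $w\perp v_1$ and $\|w\|^2\le n\delta^2$. For all reals $\mu_1,\dots,\mu_T$,*
$$\sum_t\frac{(u^\top\hat y_t-\mu_t)^2}{\|u\|^2}\ge(1-\delta)^2\sum_t(v_1^\top\hat y_t-\mu_t)^2-1 .$$

*Proof.* We may assume $w\ne0$. Since $w^\top y_t=0$,
$$\sum_t(w^\top\hat y_t)^2=R_T(w^\top,0)\le\rho\|w\|^2\le\delta .$$
Conclude with $(a+b)^2\ge(1-\delta)a^2-b^2/\delta$ and $\|u\|^{-2}\ge1-\delta$. ∎

**The data.** Let $m=d+n-1$ and $L=\lfloor T/m\rfloor$. We use $m$ blocks of steps, each with its own parameter:

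- For $i=2,\dots,n$, a block of $L_i=\min\{L,\lfloor\kappa_i\rfloor\}$ steps with $X_t=v_ie_1^\top$ and parameter $b_i\in[0,\delta^2]$.
- For $j=1,\dots,d$, a block of $L$ steps with $X_t=v_1e_j^\top$ and parameter $\theta_j\in[\delta,2\delta]$.

The parameters are independent. A parameter with range $[x_0,x_0+l]$ has density $(2/l)\sin^2(\pi(x-x_0)/l)$, whose Fisher information is $4\pi^2/l^2\le J:=40\delta^{-4}$.

Let $\mu_t$ be the parameter of the block containing $t$. Given the parameters, set $y_t=\xi_tv_1$, where the $\xi_t\in\{-1,1\}$ are independent with means $\mu_t$. On any remaining steps, $X_t$, $y_t$ and $\mu_t$ are zero.

**The competitor and the matrix.** Take $\theta=(\theta_1,\dots,\theta_d)$, whose norm is at most $2\delta\sqrt d\le1$. Set
$$u=v_1+\sum_{i\ge2}\frac{b_i}{\theta_1}v_i,\qquad g_i=\theta_1v_i-b_iv_1\quad(2\le i\le n).$$
Since $b_i/\theta_1\in[0,\delta]$, Lemma A.3 applies to $u$.

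The vectors $g_i$ form a basis of $u^\perp$. Orthonormalizing them in the order $g_n,\dots,g_2$ gives $u_n,\dots,u_2$ with $g_i\in\operatorname{span}(u_i,\dots,u_n)$. Let $u_1=u/\|u\|$, and let $S$ have rows $\kappa_i^{-1/2}u_i^\top$. Then $\kappa_i(S)=\kappa_i$, $\bar y_S\le1$ and
$$\|Sg_i\|^2\le\|g_i\|^2/\kappa_i\le5\delta^2/\kappa_i .$$

**The expected regret.** Conditioning on the parameters and on the past gives
$$\mathbb ER_T(S,\theta)=\mathbb E\sum_t\Big(\|S(\hat y_t-\mu_tv_1)\|^2-\|S(X_t\theta-\mu_tv_1)\|^2\Big).$$
The vector $X_t\theta-\mu_tv_1$ equals $g_i$ on the block of $b_i$ and vanishes elsewhere. The subtracted terms thus total at most $5n\delta^2\le1$. In the other terms we keep only the first row of $S$ and apply Lemma A.3:
$$\mathbb ER_T(S,\theta)\ge(1-\delta)^2\sum_t\mathbb E(v_1^\top\hat y_t-\mu_t)^2-2 .$$

We use the van Trees inequality (Gill and Levit, 1995), as Gaillard et al. (2019) do for univariate regression. For an absolutely continuous prior density vanishing at its endpoints, it bounds the Bayes quadratic risk below by the inverse of the sum of the expected Fisher information of the sample and that of the prior.

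Suppose that $k$ steps of the current block precede $t$. Each carries information $1/(1-\mu_t^2)\le1/(1-\delta)$, and the other blocks are independent of this one. Hence
$$\mathbb E(v_1^\top\hat y_t-\mu_t)^2\ge\frac{1-\delta}{k+J}.$$
A block of length $L'$ therefore contributes at least $(1-\delta)\log(1+L'/J)$ to the sum.

Each of these logarithms is at most $\log T$, and $3\delta m\log T\le1$ because $m\le nd$. Also $1+L\ge T/m$ and $1+L_i\ge\min\{\kappa_i,T\}/m$. It follows that
$$\mathbb ER_T(S,\theta)\ge\sum_{\text{blocks}}\log(1+L'/J)-3\ \ge\ d\log T+\Pi_T(S)-m\log(mJ)-3 .$$
Finally, $e^3mJ\le(14\rho\,nd\log T)^5$, so for some realization $R_T(S,\theta)$ is at least the bound in the theorem. If that bound is positive, dividing by $\bar y_S^2\le1$ preserves it. If not, the zero data and $\theta=0$ satisfy the claim. ∎

### A.4 Proof of Corollary 4.2

For the upper bound, apply Theorem 3.2 with $\lambda=1$ and $\varepsilon=\min\{1/2,\sqrt{\log\log T/\log T}\}$. Here $\bar X\le\sqrt n$, $\Gamma\le1+d+4T$ and $(1-\varepsilon)^{-3}=1+O(\varepsilon)$.

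For the lower bound, let $\rho=(d+n-1)\log T$. A forecaster either has worst-case regret above $\rho$, or is covered by Theorem 4.1 with $\kappa_2=\dots=\kappa_n=\infty$. ∎

### A.5 Proof of Theorem 4.3

**Upper bound.** Let $x_t=\operatorname{vec}(X_t)$ and $G_t=I_{nd}/n+\sum_{s\le t}x_sx_s^\top$. Predict
$$\hat y_t=\Big(\sum_{s<t}y_sx_s^\top\Big)G_t^{-1}x_t .$$
Each coordinate of $S\hat y_t$ is the univariate VAW forecast of the same coordinate of $Sy_t$. For scalar responses $\xi_t$, that forecast has regret at most $\|\phi\|^2/n+\sum_t\xi_t^2\,x_t^\top G_t^{-1}x_t$ against $\phi\in\mathbb R^{nd}$ (Hihat et al., 2024, proof of Theorem 3.1).

We have $SX_t\theta=(\theta^\top\otimes S)x_t$. Summing over the rows of $S$ and using (1),
$$R_T(S,\theta)\le\frac{\|S\|_F^2\|\theta\|^2}{n}+\bar y_S^2\sum_tx_t^\top G_t^{-1}x_t\le\bar y_S^2\big(1+nd\log(1+T/d)\big).$$
The last step uses $\sum_tx_t^\top G_t^{-1}x_t\le\log\det(nG_T)$ and $\|x_t\|\le1$.

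**Lower bound.** We may assume that the worst-case regret is at most $\rho=nd\log T$. Keep $v_i$, $e_j$ and $\delta$ from Appendix A.3.

Draw $w_2,\dots,w_n$ and $\theta_1,\dots,\theta_d$ independently and uniformly in $\{-\delta,\delta\}$. Set $w_1=1$ and $u=\sum_iw_iv_i$. For each pair $(i,j)$, use a block of $L=\lfloor T/(nd)\rfloor$ steps with
$$X_t=v_ie_j^\top,\qquad\mu_t=u^\top X_t\theta=w_i\theta_j,\qquad y_t=\big(\mu_t+(1-\delta)\zeta_t\big)v_1,$$
where the $\zeta_t$ are independent uniform signs. Since $|\mu_t|\le\delta$, we have $y_t\in K$. Pad the sequence with zeros.

The $nd$ products $w_i\theta_j$ and the signs $\zeta_t$ are pairwise orthogonal in $L^2$, and $\mathbb E\mu_t^2\ge\delta^4$ on each block. By linearity, $v_1^\top\hat y_t$ is a fixed linear combination of the past values $v_1^\top y_s$. Let $c$ be the sum of its coefficients on the $k$ earlier steps of the current block. Orthogonality and the Cauchy-Schwarz inequality give
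$$\mathbb E(v_1^\top\hat y_t-\mu_t)^2\ge\delta^4(1-c)^2+(1-\delta)^2\frac{c^2}{k}\ge\frac{(1-\delta)^2}{k+\delta^{-4}},$$
where $c=0$ and the term $c^2/k$ is absent if $k=0$.

For $S=u^\top/\|u\|$, we have $\mathbb ER_T(S,\theta)=\mathbb E\sum_t(u^\top\hat y_t-\mu_t)^2/\|u\|^2$. Lemma A.3 then yields
$$\mathbb ER_T(S,\theta)\ge(1-4\delta)\,nd\log(1+L\delta^4)-1\ge nd\log\frac{T\delta^4}{nd}-2 .$$
Since $\bar y_S\le1$ and $\log(1/\delta)=O(\log(nd\log T))$, the claim follows. ∎

### A.6 Proofs of Corollaries 5.1 and 5.3

In Corollary 5.1, $\sigma_n\ge1$ and $\sigma_1^2\le\|S\|_F^2\le\ell n$. Hence $\kappa_i(S)\le\ell n$ for all $i$. ∎

For the upper bound in Corollary 5.3, replace $X_t\theta$ by the forecast of an expert and let $\nu_0$ be uniform over the experts. Appendix A.1 and inequalities (5) and (6) do not use the form of the competitors. Take for $\nu$ a point mass, and let $\Gamma=1+4T/n$, so that $\operatorname{Tr}A_T\le n\Gamma$. This gives
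$$(1-\varepsilon)^3\frac{R_T}{\bar y_S^2}\le2\log N+(n-1)\log\Gamma+\frac{71n}{\varepsilon}\log\frac1\varepsilon,$$
and we choose $\varepsilon$ as in Appendix A.4.

For the lower bound, we may assume regret at most $\rho=n\log T$. Run the construction of Appendix A.3 with $d=1$ and $\kappa_2=\dots=\kappa_n=\infty$, fixing $\theta_1=\delta$ and omitting its block. That proof uses only two competitors, $0$ and $X_t\theta$, which we take as experts, duplicated if $N>2$. The remaining $n-1$ blocks give regret at least $(n-1)\log T-5n\log(14\rho\,n\log T)$. ∎
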